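# ADAPTIVE ACTIVE SUBSPACES: DIMENSION-FREE MEAN-SQUARE ERROR BOUNDS FOR EVERY LOG-CONCAVE MEASURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of the squared Lipschitz matrix, or of the average outer product of gradients, are used to decide how many linear measurements of its input a function needs. For Gaussian inputs they bound the mean-square error of this reduction with constant one. Here we show that the same bounds hold with a universal constant for every isotropic log-concave distribution, including the uniform distribution on any isotropic convex body, once each measurement may depend on the earlier answers. With a Lipschitz matrix, at most $2n$ measurements give error $C\lambda_{n+1}$. With the average outer product of gradients, $2n$ measurements on average give error $C\sum_{i>n}\lambda_i$. For every such distribution, both bounds are worst-case optimal among adaptive linear reductions chosen from the matrix and the distribution, up to universal factors in the error and in $n$. Adaptivity is necessary: a fixed subspace may need dimension $2^{c\sqrt n}$ to reach the first bound, and no dimension depending only on $n$ reaches the second. The main step is to prove that $n$ adaptive linear measurements of an isotropic log-concave vector explain at most $Cn$ of its total variance. We use the recently proved Kannan–Lovász–Simonovits inequality as a black box.

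**Key words.** Lipschitz matrix, active subspace, adaptive measurement, log-concave measure, Poincaré inequality, information based complexity

**AMS subject classifications.** 41A46, 52A23, 60E15, 68Q25

## 1. Introduction.

A model with many parameters is often studied by replacing its input $x\in\mathcal D\subset\mathbb R^m$ with a few linear measurements,

$$f(x)\approx g(U^\top x),\qquad U\in\mathbb R^{m\times n},\quad U^\top U=I. \tag{1.1}$$

Hokanson and Constantine [13] choose $U$ from a *Lipschitz matrix* $L$. They compare this with the active subspace method [7], which uses the average outer product of gradients. Write $H=L^\top L$, and let the input $X$ have distribution $\mu$. The two approaches correspond to the classes of real-valued functions

$$\mathcal L(H):=\{f:|f(x_1)-f(x_2)|\le\|L(x_1-x_2)\|\ \ \forall x_1,x_2\in\mathcal D\}, \tag{1.2}$$

$$\mathcal G(H):=\{f\in L^2(\mu)\text{ locally Lipschitz}:\mathbb E[\nabla f\,\nabla f^\top]\preceq H\}. \tag{1.3}$$

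In both, $U$ holds the leading eigenvectors of $H$, and decay of its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ is read as evidence that the reduction is accurate. We set $\lambda_i=0$ for $i>m$. This paper asks how much that evidence is worth on a general convex domain.

Throughout, $\mu$ is *log-concave*: it has a density $e^{-V}$ with $V:\mathbb R^m\to\mathbb R\cup\{\infty\}$ convex. This includes the uniform measure on any convex body. We take $\mathcal D$ to be the interior of the support, and we normalize $\mu$ to be *isotropic*, with mean zero and covariance $I$. For covariance $\Sigma$, the results apply with the eigenvalues of $\Sigma^{1/2}H\Sigma^{1/2}$.

If $\mu$ is Gaussian, the mean-square error of (1.1) with the best $g$ is at most $\lambda_{n+1}$ on $\mathcal L(H)$ and at most $\sum_{i>n}\lambda_i$ on $\mathcal G(H)$ [7, 19]. For other measures the picture is less satisfactory. The bound in [13, Thm. 3.1] is uniform in $x$, but it contains $\sqrt{\lambda_{n+1}}\operatorname{diam}(\mathcal D)$, and $\operatorname{diam}(\mathcal D)\ge\sqrt{2m}$. The gradient bound needs a Poincaré inequality on every slice $\{U^\top x=y\}$. This is available for bounded perturbations of strongly log-concave measures [20]. For general log-concave measures, Teixeira Parente, Wallin, and Wohlmuth [17] showed that the slice constants can be unbounded, and they obtained estimates of weaker order. The recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture [1, 5] bounds the Poincaré constant of a slice by its covariance. That does not settle the matter, because a slice can have a much larger covariance than $\mu$.

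Our remedy is to measure the directions in which the current slice has become long. An *adaptive reduction* is a map

$$h(x)=(y_1,\dots,y_\tau),\qquad y_j=u_j^\top x, \tag{1.4}$$

where both the decision to stop after $j$ measurements and the next direction $u_{j+1}$ are Borel functions of $y_1,\dots,y_j$. Orthogonalizing loses no information, so we take the $u_j$ orthonormal and $\tau\le m$. The error of $h$ is

$$\operatorname{err}(f,h):=\inf_g\mathbb E\,|f(X)-g(h(X))|^2=\mathbb E\operatorname{Var}(f(X)\mid h(X)). \tag{1.5}$$

**Theorem 1.1.** *There are universal constants $C,c>0$ and a universal integer $\kappa$ with the following property. Let $\mu$ be isotropic and log-concave on $\mathbb R^m$, let $H\succeq0$, and let $n\ge1$ be an integer.*

*(i) Some adaptive reduction with $\tau\le2n$ satisfies $\operatorname{err}(f,h)\le C\lambda_{n+1}$ for all $f\in\mathcal L(H)$.*

*(ii) Some adaptive reduction with $\mathbb E\tau\le2n$ satisfies $\operatorname{err}(f,h)\le C\sum_{i>n}\lambda_i$ for all $f\in\mathcal G(H)$.*

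*(iii) Every adaptive reduction with $\mathbb E\tau\le n$ satisfies*

$$\sup_{f\in\mathcal L(H)}\operatorname{err}(f,h)\ge\tfrac12\lambda_{2\kappa n},\qquad \sup_{f\in\mathcal G(H)}\operatorname{err}(f,h)\ge c\sum_{i>2\kappa n}\lambda_i .$$

Thus the eigenvalues determine the best worst-case error, up to universal factors in the error and in $n$. Neither the dimension nor the shape of the domain plays any further role.

All three parts follow from one inequality, proved in section 2:

$$\operatorname{Tr}\operatorname{Cov}\big(\mathbb E[X\mid h(X)]\big)\le\kappa\,\mathbb E\tau. \tag{1.6}$$

Measuring a long direction explains a large amount of variance, so by (1.6) this cannot happen often. That gives the upper bounds in section 3. Inequality (1.6) also says that most coordinates remain uncertain, which gives the lower bounds in section 4. There we deduce that principal component analysis is optimal for log-concave data, up to a factor $\kappa$ in dimension, among adaptive linear encoders with arbitrary decoders. For Gaussian measures this is classical, with factor one [18, chap. 6]. Section 4 also gives a version with one-bit measurements whose cost is the logarithm of a truncated determinant of $L$. In section 5 we show that (i) and (ii) fail for fixed subspaces, even much larger ones chosen with knowledge of $f$.

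Several ingredients have precedents. Measuring the leading eigenvector of the posterior covariance is a familiar rule in adaptive sensing [6]. Input-dependent reductions appear as local active subspaces [16] and as nonlinear feature maps [4], where the Poincaré constants of the level sets enter as an assumption. Eldan [10, 11] controls covariances by conditioning on noisy observations, at an entropy cost given by a log-determinant. Lemma 2.2 uses the local form of Prékopa's theorem [2, 8], and is close in spirit to the stability estimates of Eldan and Klartag [12]. To our knowledge, (1.6) and Theorem 1.1 are new.

## 2. Slices of a Log-Concave Measure.

In this section we show that one measurement changes the log-determinant of the covariance by the Gaussian amount, up to an additive constant. We then iterate this to obtain (1.6). The letters $C,c$ denote positive universal constants that may change from line to line, and $\|\cdot\|$ is the Euclidean or spectral norm.

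### 2.1. Known Results.

The KLS inequality [5, Thm. 1.1], after an affine change of variables, states the following. There is a universal $C_P\ge1$ such that every log-concave probability measure $\nu$ with covariance $A$ satisfies

$$\operatorname{Var}_\nu(f)\le C_P\int\nabla f^\top A\,\nabla f\,d\nu \tag{2.1}$$

for all locally Lipschitz $f\in L^2(\nu)$. We apply this on affine subspaces as well.

Marginals, slices, and restrictions to convex sets of log-concave densities are log-concave. We need three more standard facts.

- **(F1)** A log-concave density on $\mathbb R$ with variance $s^2$ is bounded by $1/s$ [15, Lem. 5.5].
- **(F2)** If a real random variable $T$ has density at most $M$, then $\operatorname{Var}T\ge1/(12M^2)$, and $\mathbb E|T-t|\ge1/(4M)$ for every $t$.
- **(F3)** An isotropic log-concave density on $\mathbb R^k$ is at most $C_ke^{-c_k\|x\|}$, where $C_k,c_k>0$ depend only on $k$ [14, Thm. 2].

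Following [5, sec. 2], call $e^{-V}$ *regular* if $V$ is smooth, its derivatives grow at most polynomially, and $\nabla^2V$ lies between two positive multiples of $I$. As shown there, every isotropic log-concave measure is a weak limit of regular isotropic ones.

For a positive definite $k\times k$ matrix $A$, define

$$\Psi(A):=\operatorname{Tr}A-\log\det A-k\ \ge0. \tag{2.2}$$

For $k=0$ we set $\det A=1$ and $\Psi(A)=0$.

### 2.2. One Measurement.

Let $(Y,Z)\in\mathbb R\times\mathbb R^k$ be isotropic and log-concave with density $e^{-V}$. Write $p=e^{-\varphi}$ for the density of $Y$, and

$$a(y)=\mathbb E[Z\mid Y=y],\qquad A(y)=\operatorname{Cov}(Z\mid Y=y).$$

By (F1) and (F3),

$$\varphi\ge0,\qquad |y|\le C(1+\varphi(y)),\qquad \mathbb E(1+\varphi(Y))^2\le C\int\sqrt p\le C. \tag{2.3}$$

The first lemma controls each direction separately.

**Lemma 2.1.** *If the density is regular, then for every $y$,*

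$$ce^{-2\varphi(y)}I\preceq A(y)\preceq A(y)+a(y)a(y)^\top\preceq C(1+\varphi(y))^2I.$$

*Proof.* Let $w$ be a unit vector and $T=w^\top Z$. The pair $(Y,T)$ is isotropic and log-concave in the plane. By (F3), the density of $T$ given $Y=y$ is at most $Ce^{\varphi(y)-c|t|}$. The lower bound follows from (F2). For the upper bound, integrate $\mathbb P(|T|>t\mid Y=y)\le\min\{1,Ce^{\varphi(y)-ct}\}$ against $2t\,dt$. $\square$

Applied to a determinant, Lemma 2.1 alone would lose a factor $C^k$. The next lemma controls all directions together.

**Lemma 2.2.** *If the density is regular, then for every $y$,*

$$\|A(y)^{-1/2}A'(y)A(y)^{-1/2}\|_F^2\le4C_P\,\varphi''(y). \tag{2.4}$$

*Proof.* Fix $y$. Both sides are unchanged by a fixed invertible affine map of $z$, so we may assume $a(y)=0$ and $A(y)=I$. In this proof, expectations are conditional on $Y=y$ and $\nabla$ acts on $z$. Let $q=\partial_yV-\mathbb E\,\partial_yV$. Differentiating under the integral gives

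$$\varphi''=\mathbb E\,\partial_y^2V-\mathbb Eq^2,\qquad A'=-\mathbb E[q\,ZZ^\top].$$

The conditional density is regular. By [5, Lem. 2.1], there is a smooth $v$, with derivatives of polynomial growth, such that $-\Delta v+\nabla V^\top\nabla v=q$. Integration by parts and Bochner's identity [5, eqs. (15), (16)] give

$$\mathbb Eq^2=\mathbb E[(\nabla\partial_yV)^\top\nabla v],\qquad \mathbb Eq^2=\mathbb E\|\nabla^2v\|_F^2+\mathbb E[\nabla v^\top\nabla^2V\,\nabla v].$$

Write $-\mathbb Eq^2=-2\mathbb Eq^2+\mathbb Eq^2$ and use one identity for each term:

$$\varphi''=\mathbb E\big[\partial_y^2V-2(\nabla\partial_yV)^\top\nabla v+\nabla v^\top\nabla^2V\,\nabla v\big]+\mathbb E\|\nabla^2v\|_F^2.$$

The expression in brackets is the full Hessian of $V$ evaluated on the vector $(1,-\nabla v)$, so it is nonnegative. Hence $\mathbb E\|\nabla^2v\|_F^2\le\varphi''$.

Integrating by parts again, $A'=-\mathbb E[Z\nabla v^\top+\nabla v\,Z^\top]$. The coordinates of $Z$ are centered and orthonormal. Bessel's inequality and (2.1) therefore give

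$$\|\mathbb E[\nabla v\,Z^\top]\|_F^2\le\sum_i\operatorname{Var}(\partial_iv)\le C_P\,\mathbb E\|\nabla^2v\|_F^2\le C_P\,\varphi''.\qquad\square$$

**Proposition 2.3.** *There is a universal $C_0\ge0$ such that every isotropic log-concave $(Y,Z)$ satisfies*

$$\mathbb E\log\det A(Y)\ge-C_0. \tag{2.5}$$

*Proof.* First suppose the density is regular. Let $y_0$ minimize $\varphi$. By (F2), $\varphi(y_0)\le\frac12\log12$. Thus $|y_0|\le C$ by (2.3), and $A(y_0)\succeq cI$ by Lemma 2.1. Put

$$M(y)=A(y_0)^{-1/2}A(y)A(y_0)^{-1/2},$$

so that $\|M(y)\|\le C(1+\varphi(y))^2$.

The geodesic distance from $A(y_0)$ to $A(y)$ among positive definite matrices is $\|\log M(y)\|_F$. It is at most the length of any path between them, and the left side of (2.4) is the squared speed of the path $A(\cdot)$ [3, chap. 6]. By Lemma 2.2, the Cauchy–Schwarz inequality, and $\varphi'(y_0)=0$,

$$\|\log M(y)\|_F^2\le4C_P\Big(\int_{y_0}^y\sqrt{\varphi''}\Big)^2\le4C_P\,|y-y_0|\,|\varphi'(y)|.$$

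Apply $e^t-1-t\le\frac12\max\{1,e^t\}\,t^2$ to the eigenvalues of $\log M(y)$ and use (2.3). This gives $\Psi(M(y))\le C(1+\varphi(y))^3|\varphi'(y)|$. Since $\varphi$ is nonnegative and monotone on each side of $y_0$,

$$\mathbb E\Psi(M(Y))\le C\int(1+\varphi)^3e^{-\varphi}|\varphi'|\,dy\le2C\int_0^\infty(1+s)^3e^{-s}\,ds. \tag{2.6}$$

Using $\log\det\mathbb EM\le\operatorname{Tr}\mathbb EM-k$, we obtain

$$\log\det\mathbb EA-\mathbb E\log\det A=\log\det\mathbb EM-\mathbb E\log\det M\le\mathbb E\Psi(M)\le C. \tag{2.7}$$

Next we bound $\log\det\mathbb EA$ from below. By isotropy, $\mathbb EA=I-\mathbb E[aa^\top]$. Lemma 2.1, (2.3), and Jensen's inequality give

$$\operatorname{Tr}\mathbb E[aa^\top]=\mathbb E\|a\|^2\le C,\qquad \mathbb EA\succeq ce^{-2\mathbb E\varphi(Y)}I\succeq cI.$$

Since $\log t\ge-(1-t)/t$, it follows that $\log\det\mathbb EA\ge-C$. Together with (2.7), this proves (2.5) in the regular case.

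In general, take regular isotropic measures converging weakly to the given one. Their densities converge almost everywhere [9, Prop. 2] and have a common exponential envelope by (F3). Hence, for almost every $y$, we have $p_l(y)\to p(y)$, and also $A_l(y)\to A(y)\succ0$ if $p(y)>0$. By Lemma 2.1,

$$p_l\log\det A_l\le Ck\sqrt{p_l}\le Cke^{-c|y|}.$$

In particular, the upper limit of the left side is at most zero almost everywhere on $\{p=0\}$. The reverse Fatou lemma now gives

$$\int p\log\det A\ge\limsup_l\int p_l\log\det A_l\ge-C_0.\qquad\square$$

### 2.3. Many Measurements.

Fix an adaptive reduction. By induction and Fubini's theorem, the law of $X$ given $y_1,\dots,y_j$ is the normalized restriction of $e^{-V}$ to the slice

$$\mathcal S_j=\{x:u_i^\top x=y_i,\ i\le j\}.$$

Almost surely this law is log-concave and has a density on $\mathcal S_j$. Let $a_j$ and $A_j$ be its mean and covariance, and let $\mathbb E_j$ denote expectation given $y_1,\dots,y_j$. In $\det A_j$ and $\Psi(A_j)$, we regard $A_j$ as an operator on the $(m-j)$-dimensional subspace parallel to $\mathcal S_j$.

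The variance explained by the next measurement is

$$\gamma_j:=\mathbb E_j\|a_{j+1}-a_j\|^2=\operatorname{Tr}A_j-\mathbb E_j\operatorname{Tr}A_{j+1}\ \ge\ u_{j+1}^\top A_ju_{j+1}. \tag{2.8}$$

The inequality holds because $u_{j+1}^\top a_{j+1}=y_{j+1}$.

**Theorem 2.4.** *Let $\kappa=\lceil2C_0+2\rceil$. For every isotropic log-concave $\mu$ and every adaptive reduction,*

$$\mathbb E\|a_\tau\|^2=\mathbb E\sum_{j<\tau}\gamma_j\le\kappa\,\mathbb E\tau. \tag{2.9}$$

*Proof.* The equality holds because $a_j$ is a martingale with $a_0=0$.

For the inequality, condition on $y_1,\dots,y_j$, where $j<\tau$. Write the centered point of $\mathcal S_j$ in orthonormal coordinates as $(Y,Z)$, with $Y$ along $u_{j+1}$. Let $s=\operatorname{Var}Y$. Choose $b$ so that $Z-bY$ is uncorrelated with $Y$, and let $S=\operatorname{Cov}(Z-bY)$. This is a Schur complement, so $\det S=\det A_j/s$.

The vector $(s^{-1/2}Y,\,S^{-1/2}(Z-bY))$ is isotropic and log-concave. Given its first coordinate, the rest has covariance $S^{-1/2}A_{j+1}S^{-1/2}$. Proposition 2.3 yields

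$$\mathbb E_j\log\det A_{j+1}\ge\log\det A_j-\log s-C_0.$$

This also holds when $j=m-1$. The dimension drops by one, and $\log s\le s/2\le\gamma_j/2$. Therefore

$$\mathbb E_j\Psi(A_{j+1})-\Psi(A_j)\le-\gamma_j+\log s+C_0+1\le\tfrac12(\kappa-\gamma_j). \tag{2.10}$$

Sum over $j<\tau$ and take expectations. Since $\Psi(A_0)=0$ and $\Psi(A_\tau)\ge0$, we obtain (2.9). $\square$

## 3. Dimension Reduction.

Given $U\in\mathbb R^{m\times n}$ with orthonormal columns, the *greedy reduction* first measures the columns of $U$. After that, $u_{j+1}$ is a leading unit eigenvector of $A_j$, selected measurably. This rule depends only on $\mu$ and $U$, and it does not evaluate $f$. By (2.8),

$$\gamma_j\ge\|A_j\|\qquad\text{for }j\ge n. \tag{3.1}$$

A greedy measurement may lengthen the slice in other directions. Theorem 2.4 shows that the process nevertheless ends quickly.

### 3.1. Error Bound.

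The following is a subspace Poincaré inequality whose constant does not depend on $m$, $n$, $U$, or $\mu$.

**Theorem 3.1.** *Let $\mu$ be isotropic and log-concave, let $\delta>0$, and put $K=\kappa(1+1/\delta)$. Stop the greedy reduction at the first $\tau\ge n$ with $\|A_\tau\|\le K$. Then $\mathbb E\tau\le(1+\delta)n$, and every locally Lipschitz $f\in L^2(\mu)$ satisfies*

$$\operatorname{err}(f,h)\le C_PK\;\mathbb E\|(I-UU^\top)\nabla f(X)\|^2. \tag{3.2}$$

*Proof.* Since $A_m=0$, the reduction stops. By (3.1) and Theorem 2.4,

$$K\,\mathbb E(\tau-n)\le\kappa\,\mathbb E\tau=\kappa n+\kappa\,\mathbb E(\tau-n).$$

Hence $\mathbb E(\tau-n)\le\kappa n/(K-\kappa)=\delta n$.

On the final slice, $A_\tau U=0$ and $\|A_\tau\|\le K$, so $A_\tau\preceq K(I-UU^\top)$. The function $f$ is differentiable $\mu$-almost everywhere, and therefore at almost every point of almost every final slice. Apply (2.1) on each slice and average. $\square$

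Take $\delta=1$ and let $U$ hold the leading $n$ eigenvectors of $H$. For $f\in\mathcal G(H)$, the expectation in (3.2) is at most $\sum_{i>n}\lambda_i$. This proves Theorem 1.1(ii) when $n<m$; when $n\ge m$, we measure every coordinate. Because $h$ does not depend on $f$, summing over components extends (3.2) to the vector-valued functions considered in [19].

### 3.2. A Fixed Budget.

A Lipschitz matrix bounds the gradient at every point, so it is enough to control the covariance on average.

**Theorem 3.2.** *Let $\mu$ be isotropic and log-concave, let $1\le n\le m/2$, and let $U$ hold the leading $n$ eigenvectors of $H$. There is a deterministic $j<2n$ such that the greedy reduction, stopped after $j$ measurements, satisfies*

$$\operatorname{err}(f,h)\le2\kappa C_P\,\lambda_{n+1}\qquad\forall f\in\mathcal L(H).$$

*Proof.* Apply Theorem 2.4 with $\tau=2n$. By (3.1),

$$\sum_{j=n}^{2n-1}\mathbb E\|A_j\|\le2\kappa n,$$

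so some $j$ in this range has $\mathbb E\|A_j\|\le2\kappa$. Two points of $\mathcal S_j$ differ by a vector orthogonal to $U$. Thus $f$ is $\sqrt{\lambda_{n+1}}$-Lipschitz on $\mathcal S_j\cap\mathcal D$. By (2.1), its conditional variance is at most $C_P\|A_j\|\lambda_{n+1}$. Take expectations. $\square$

When $n>m/2$, we again measure every coordinate. This proves Theorem 1.1(i).

### 3.3. Uncertainty.

The stopping rule of Theorem 3.1 gives an error bar on each slice separately. Take $\delta=1$, let $U$ be as in Theorem 3.2, and let $f\in\mathcal L(H)$. Almost surely the final slice has Poincaré constant at most $2\kappa C_P$. A Poincaré inequality implies exponential concentration of Lipschitz functions (see [5, sec. 1]). Writing $g(h(X))=\mathbb E[f(X)\mid h(X)]$, we obtain

$$\mathbb P\Big(|f(X)-g(h(X))|>t\sqrt{\lambda_{n+1}}\ \Big|\ h(X)\Big)\le Ce^{-ct},\qquad t>0. \tag{3.3}$$

So if a fraction $\eta$ of each slice may be excluded, the factor $\operatorname{diam}(\mathcal D)$ in the uniform bound can be replaced by $C\log(2/\eta)$.

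## 4. Information Based Complexity.

We now show that the bounds of section 3 cannot be improved for any log-concave measure, apart from universal factors. We then show that the benefit of adaptivity does not depend on infinitely precise answers.

### 4.1. Lower Bounds.

The next result contains Theorem 1.1(iii).

**Theorem 4.1.** *Let $\mu$ be isotropic and log-concave, and let $h$ be an adaptive reduction with $\mathbb E\tau\le n$, where $n\ge1$ is an integer. Then*

$$\inf_g\mathbb E\|LX-g(h(X))\|^2\ge\sum_{i>\kappa n}\lambda_i, \tag{4.1}$$

$$\sup_{f\in\mathcal L(H)}\operatorname{err}(f,h)\ge\tfrac12\lambda_{2\kappa n},\qquad \sup_{f\in\mathcal G(H)}\operatorname{err}(f,h)\ge2^{-13}\sum_{i>2\kappa n}\lambda_i. \tag{4.2}$$

*Proof.* Rotate so that $H$ is diagonal, and put $b_i=\operatorname{Var}(\mathbb E[X_i\mid h(X)])$. Then $\mathbb E\operatorname{Var}(X_i\mid h(X))=1-b_i$. By Theorem 2.4,

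$$0\le b_i\le1,\qquad\sum_ib_i\le\kappa n. \tag{4.3}$$

The left side of (4.1) equals $\sum_i\lambda_i(1-b_i)$. Under (4.3), this is at least $\sum_{i>\kappa n}\lambda_i$.

For the first bound in (4.2), we may assume $2\kappa n\le m$. By (4.3), some $i\le2\kappa n$ has $b_i\le1/2$. The function $f(x)=\sqrt{\lambda_i}\,x_i$ lies in $\mathcal L(H)$ and has error at least $\lambda_i/2$.

For the second bound, consider

$$f_s(x)=\tfrac12\sum_is_i\sqrt{\lambda_i}\,x_i^2,\qquad s\in\{\pm1\}^m.$$

By isotropy, $\mathbb E[\nabla f_s\nabla f_s^\top]=H$. Averaging over $s$ removes the cross terms, so the average of $\operatorname{err}(f_s,h)$ is

$$\tfrac14\sum_i\lambda_i\,\mathbb E\operatorname{Var}(X_i^2\mid h(X)). \tag{4.4}$$

Let $T$ be log-concave with variance $\sigma^2>0$. For any $r$, the set $\{t:|t^2-r|\le\sigma^2/32\}$ has length at most $\sigma/2$. By (F1), it contains $T$ with probability at most $1/2$. Hence $\operatorname{Var}(T^2)\ge2^{-11}\sigma^4$, which also holds if $\sigma=0$. Apply this on each slice and use Jensen's inequality. Then (4.4) is at least

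$$2^{-13}\sum_i\lambda_i(1-b_i)^2\ge2^{-13}\sum_i\lambda_i\big(1-\min\{1,2b_i\}\big)\ge2^{-13}\sum_{i>2\kappa n}\lambda_i.\qquad\square$$

Every centered log-concave vector has the form $LX$, and the $\lambda_i$ are then the eigenvalues of its covariance. So (4.1) says that $n$ adaptive linear measurements, followed by any nonlinear decoder, reconstruct it no better than its first $\kappa n$ principal components.

### 4.2. One-Bit Measurements and the Determinant.

In [13, sec. 6], the cost of uniform approximation is related to $|\det L|$. For mean-square error we can use the truncated determinant

$$\Delta_\epsilon:=\prod_{i=1}^m\max\{1,\sqrt{\lambda_i}/\epsilon\},$$

in which singular values below $\epsilon$ cost nothing, however many there are. A *one-bit measurement* asks whether $u^\top x\le t$. An adaptive sequence of these divides $\mathcal D$ into convex cells.

**Theorem 4.2.** *Let $\mu$ be isotropic and log-concave, let $H\succeq0$, and let $\epsilon>0$. There is an adaptive sequence $h$ of one-bit measurements, of expected length at most $128\log\Delta_\epsilon$, such that*

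$$\operatorname{err}(f,h)\le C\sum_i\min\{\lambda_i,\epsilon^2\}\qquad\forall f\in\mathcal G(H).$$

*Moreover, every $f\in\mathcal L(H)$ has variance at most $C\epsilon^2$ on every cell.*

*Proof.* First consider one cut. Divide a log-concave measure with covariance $A$ into halves of equal mass by a hyperplane with unit normal $u$. The halves have covariances $A_\pm$, and their means differ from the original mean by $\pm d$. By (F1) and (F2),

$$\tfrac12(A_++A_-)=A-dd^\top,\qquad \|d\|^2\ge(u^\top d)^2\ge\tfrac1{16}u^\top Au. \tag{4.5}$$

Here we used that $|u^\top d|$ is the mean absolute deviation of $u^\top x$ from its median. We claim that, with $C_1=1+48(1+2\sqrt{C_P})^2$,

$$\tfrac12(\log\det A_++\log\det A_-)\ge\log\det A-C_1. \tag{4.6}$$

By affine invariance we may assume the measure is isotropic, and then $\|d\|\le1$. For symmetric $S$, the mean of $x^\top Sx$ on either half differs from its overall mean by at most its standard deviation. By (2.1), this is at most $2\sqrt{C_P}\|S\|_F$. Therefore $\|A_\pm-I\|_F\le1+2\sqrt{C_P}$. The one-dimensional marginals of each half have density at most $2$, so $A_\pm\succeq I/48$. Now (4.6) follows from (4.5) and the inequality $\log t\ge(t-1)-48(t-1)^2$ for $t\ge1/48$.

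We build the cells in stages. Define $W=\max\{I,H/\epsilon^2\}$ and $W_l=\min\{W,2^lI\}$ through their eigenvalues, and put $K=32C_1$. In stage $l\ge1$, work in the coordinates $W_l^{1/2}x$. While the covariance of the current cell has norm above $K$, cut the cell in half across a leading eigenvector. Finish after the first stage with $W_l=W$.

Let $A$ be the covariance of the current cell in the original coordinates, and follow the potential $\Psi(W_l^{1/2}AW_l^{1/2})$. At $l=0$ it is zero. By (4.5) and (4.6), each cut lowers its conditional expectation by at least $K/16-C_1=K/32$. Since the potential is nonnegative, each stage ends almost surely. By Fatou's lemma, the expected number of cuts in a stage is at most $32/K$ times the expected decrease during that stage.

At the end of stage $l$, and also for $l=0$, we have $A\preceq KW_l^{-1}$. Replacing $W_l$ by $W_{l+1}$ therefore raises the potential by at most

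$$\operatorname{Tr}\big((W_{l+1}-W_l)A\big)\le K\operatorname{Tr}(W_{l+1}W_l^{-1}-I)\le2K\log\det(W_{l+1}W_l^{-1}),$$

where we used $t-1\le2\log t$ on $[1,2]$. Summing over stages, the expected number of cuts is at most $64\log\det W=128\log\Delta_\epsilon$.

Every final cell has $A\preceq KW^{-1}$. The matrix $W^{-1/2}HW^{-1/2}$ has eigenvalues $\min\{\lambda_i,\epsilon^2\}$, so both error bounds follow from (2.1). $\square$

This also bounds the number of function evaluations. By Markov's inequality, at most $\Delta_\epsilon^{89/\eta}$ cells carry all but a fraction $\eta$ of the mass. For $f\in\mathcal L(H)$, one evaluation at a random point of each of these cells gives expected mean-square error at most $2C\epsilon^2$ on their union.

## 5. Fixed Subspaces.

We might hope to avoid adaptivity by enlarging $U$. Two examples show that this fails, even when $U$ is chosen with full knowledge of $f$.

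### 5.1. Average Outer Product of Gradients.

The first example also shows that the number of measurements in Theorem 1.1(ii) can be bounded only on average.

**Proposition 5.1.** *For every integer $r\ge1$ and every $R\ge1$, there are an isotropic log-concave $\mu$ and a smooth $f$ with the following property. For $H=\mathbb E[\nabla f\nabla f^\top]$, every adaptive reduction with $\tau\le r$ satisfies*

$$\operatorname{err}(f,h)\ge R\sum_{i>1}\lambda_i>0.$$

*In particular, this holds for every fixed subspace of dimension at most $r$.*

*Proof.* Let $(y,z)\in(0,\infty)\times\mathbb R^{2r}$ have the log-concave density proportional to $\exp(-y-\|z\|^2/(2y))$. Then $y$ has a gamma distribution with shape $r+1$, and $z$ given $y$ is $N(0,yI)$. The covariance is $(r+1)I$, so centering and scaling makes the vector isotropic. Take

$$f(y,z)=\chi(y)\|z\|^2/y,$$

where $\chi\not\equiv0$ is smooth and supported in $[y_*,y_*+1]$, with $y_*=4(r+1)R$.

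Reveal $y$ in addition to $h$, which can only lower the error. Given this information, $z/\sqrt y$ is a standard Gaussian restricted to an affine subspace of dimension at least $r$. Hence $\operatorname{err}(f,h)\ge2r\,\mathbb E\chi^2$.

In isotropic coordinates, the $z$-block of $H$ is a positive multiple of the identity, so $\lambda_2>0$. The trace of this block bounds the eigenvalue tail:

$$\sum_{i>1}\lambda_i\le(r+1)\,\mathbb E\|\nabla_zf\|^2\le\frac{8r(r+1)}{y_*}\,\mathbb E\chi^2=\frac{2r}{R}\,\mathbb E\chi^2.\qquad\square$$

### 5.2. Lipschitz Matrix.

The previous function puts large gradients on a rare event, which a Lipschitz matrix does not allow. In the next example a typical slice is long, and its long direction is one of exponentially many.

**Theorem 5.2.** *For every $R\ge1$ there is $c_R>0$ such that the following holds for all sufficiently large $n$. There are an isotropic log-concave $\mu$, a matrix $H$ with $\lambda_{n+1}>0$, and $f\in\mathcal L(H)$ such that*

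$$\inf_g\mathbb E|f(X)-g(U^\top X)|^2\ge R\,\lambda_{n+1}$$

*for every $U$ with at most $2^{c_R\sqrt n}$ columns.*

*Proof.* Put $\ell=768R$. For an integer $k\ge2$, put $\beta=2k^2(\ell+1)$.

*One block.* Let $y\in\mathbb R^k$ and $z=(z_s)_{s\in\{\pm1\}^k}$ have the log-concave density proportional to

$$\exp\Big(-\sum_s\max\{|z_s|,t_s(y)\}\Big),\qquad t_s(y)=\beta(s^\top y-1)_+.$$

Given $y$, the $z_s$ are independent and symmetric. Direct integration gives $\mathbb E[z_s^2\mid y]\le2+t_s^2$. The density of $y$ is proportional to $\prod_s\omega(t_s(y))$, where $\omega(t)=(1+t)e^{-t}$. This product equals $1$ on the unit $\ell_1$ ball. Outside the ball it is at most $\omega(t)$, where $t=\beta(\|y\|_1-1)$.

Normalize volume so that the $\ell_1$ ball has volume one. For $t\ge0$, the volume element is $(k/\beta)(1+t/\beta)^{k-1}dt$. It lies between $(k/\beta)\,dt$ and $(k/\beta)e^{t/2}dt$. Hence the normalizing constant for $y$ lies between $1$ and $1+6k/\beta\le2$, and $\mathbb Et_s^2\le112k/\beta\le1$. Thus $\operatorname{Var}z_s\le3$. By symmetry, $(y,z)$ is centered and has diagonal covariance.

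Call $y$ *good* if

$$\ell<\beta(\|y\|_1-1)<\ell+1\qquad\text{and}\qquad\min_i|y_i|>(\ell+1)/\beta.$$

Then $\ell<t_s<\ell+1$ for $s=\operatorname{sign}y$, and all other $t_s$ vanish. For a uniform point of the shell defined by the first condition, $|y_i|/\|y\|_1$ has the $\mathrm{Beta}(1,k-1)$ distribution. So the second condition fails on at most a fraction $k^2(\ell+1)/\beta=1/2$ of the shell. Therefore

$$\mathbb P(y\text{ is good})\ge\frac{k}{4\beta}\,\omega(\ell+1)\ge\frac{e^{-\ell-1}}{8k}.$$

*The function.* Take $b=\lceil8e^{\ell+1}k\rceil$ independent blocks, and choose the largest $k$ with $bk\le n$. Then $k$ is at least a positive multiple of $\sqrt n$, with the multiple depending on $R$. From now on, $y$ and $z$ collect the variables of all blocks, and $j$ indexes the coordinates of $z$.

With probability at least $1-1/e$, some block is good. The first good block and its sign pattern then select an index $j$. By inner regularity, there are disjoint compact sets $F_j\subset\mathbb R^{bk}$, of total probability at least $1/2$, such that $j$ is selected on $F_j$. By symmetry of the sign patterns, $\mathbb P(y\in F_j)\le2^{-k}$.

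Choose Lipschitz functions $\chi_j:\mathbb R^{bk}\to[0,1]$ with disjoint supports and $\chi_j=1$ on $F_j$. Let $\theta$ clip a real number to $[-\ell-1,\ell+1]$, and define

$$f(y,z)=\sum_j\chi_j(y)\,\theta(z_j).$$

This function is Lipschitz in $y$ and $1$-Lipschitz in $z$. After scaling each coordinate to variance one, it belongs to $\mathcal L(H)$ with $H=\operatorname{diag}(\Lambda I_{bk},6I)$ for some $\Lambda\ge6$. For large $n$ the ambient dimension exceeds $n$, so $\lambda_{n+1}=6$.

*The error.* We work in the unscaled coordinates. Let $U$ have $r$ columns, and let $P$ be the orthogonal projector onto the span of their $z$-components. Then $g(U^\top x)$ is a function of $(y,Pz)$. Define

$$\xi_i=\operatorname{sign}(z_i)\,\mathbf 1\{|z_i|>t_i\},$$

which is minus the logarithmic derivative of the conditional density of $z_i$. Given $y$, the $\xi_i$ are independent and centered, with variance $1/(1+t_i)$.

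Suppose $y\in F_j$ and $P_{jj}\le1/\ell$. Put $w=(I-P)e_j$. Then $1/2\le w_j\le1$ and $\sum_{i\ne j}w_i^2\le P_{jj}$, so

$$\mathbb E[(w^\top\xi)^2\mid y]\le2/\ell.$$

The function $g$ is constant along lines parallel to $w$. Integrating by parts along these lines gives

$$\mathbb E[(f-g)\,w^\top\xi\mid y]=w_j\,\mathbb P(|z_j|<\ell+1\mid y)\ge\tfrac14.$$

By the Cauchy–Schwarz inequality, $\mathbb E[(f-g)^2\mid y]\ge\ell/32$.

Since $\operatorname{Tr}P\le r$, at most $r\ell$ indices have $P_{jj}>1/\ell$. If $r\le2^k/(4\ell)$, their sets $F_j$ have total probability at most $1/4$. The other sets have total probability at least $1/4$, so the error is at least $\ell/128=6R=R\lambda_{n+1}$. Finally, $2^k/(4\ell)\ge2^{c_R\sqrt n}$ for a suitable $c_R>0$ and all large $n$. $\square$

## 6. Discussion.

For every log-concave input distribution, the eigenvalues of the squared Lipschitz matrix and of the average outer product of gradients describe the best worst-case error of adaptive linear dimension reduction as they do for a Gaussian, up to universal factors. The leading eigenvectors are the right first measurements. On a general domain they must be followed by a few measurements that depend on the slice, and these can be chosen without evaluating the function.

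The results have limits. The errors are in mean square or in probability, not uniform. The lower bounds (4.2) concern a reduction that serves the whole class; a particular function may admit a better one. We have not optimized the constants or analyzed the cost of estimating the slice covariances. Two questions remain open: whether the number of measurements in Theorem 3.1 has exponential tails, and whether a bounded number of rounds of simultaneous measurements is enough.
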